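\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic,booktabs,hyperref}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Profitable Bandits with Unbounded Arrivals:\\ The Exact Asymptotic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the profitable bandit problem of Achab, Cl\'emen\c{c}on and Garivier, choosing a category commits the agent to a random number of clients. Their regret bounds require this number to be bounded, and they match only when it is constant. We determine the optimal regret without either restriction. The optimal constant is that of Lai and Robbins with the divergence $\K$ replaced by $\E[\log(1+\K W)/W]$, where $W$ is the limiting size, in units of $\log t$, of the batch containing a typical client. The three original algorithms, \textsc{kl-UCB}, \textsc{Bayes-UCB} and \textsc{Thompson Sampling} (the last two with a proper prior), attain it outside an explicit lattice case. In particular they are exactly optimal for all bounded arrivals. In the lattice case \textsc{kl-UCB} can fail, and a new randomized algorithm is optimal. That algorithm is also optimal when demand grows faster than $\log t$. With $t^\gamma$ clients in round $t$, the optimal number of clients accepted from an unprofitable category is $T^\gamma/(\gamma\log T\,\log\log T\,\log\log\log T\cdots)$.
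\end{abstract}

\section{Introduction}

\subsection{Motivation}

A lender learns whether a category of applicants is profitable only by lending to it. In the model of Achab, Cl\'emen\c{c}on and Garivier \cite{ACG}, she accepts or refuses each category for a whole round, before knowing how many of its members will apply. Information is therefore bought in batches whose size she does not control.

Suppose that the batches of category $a$ have size between $c_a^-$ and $c_a^+<\infty$, and mean at most $\tilde c_a^+$. For rewards in an exponential family, the main result of \cite{ACG} places the regret $R_T$ of three index policies in the range
\begin{equation}\label{eq:old}
\sum_{a:\Delta_a<0}\frac{|\Delta_a|}{\K_a}\;\le\;\limsup_{T\to\infty}\frac{R_T}{\log T}\;\le\;\sum_{a:\Delta_a<0}\frac{\tilde c_a^+}{c_a^-}\,\frac{|\Delta_a|}{\K_a}.
\end{equation}
Here $\Delta_a$ is the mean profit per client and $\K_a$ is a Kullback--Leibler divergence. This leaves open whether irregular demand has a real cost. We compute that cost exactly. It is nil for bounded batches. If only their means are bounded, every value in the range \eqref{eq:old} is the optimal constant for some arrival process. If demand grows faster than $\log t$, the order of the regret changes.

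\subsection{Model}\label{sec:model}

There are $K$ categories, or arms. Arm $a$ has a known threshold $\tau_a$ and an unknown reward law $\nu_a$ with mean $\mu_a$. It is profitable if $\Delta_a=\mu_a-\tau_a>0$ and non-profitable if $\Delta_a<0$. In round $t$ the agent pulls a set $A_t$ of arms. For each $a\in A_t$ she then observes an integer $C_a(t)\ge1$ and that many rewards drawn from $\nu_a$. All the rewards and all the $C_a(t)$ are mutually independent. The law of $C_a(t)$ may depend on $t$ and has a finite mean $m_a(t)$.

A strategy chooses $A_t$ from the past observations and an independent random seed. It does not know the horizon, but it may know the laws of the arrivals. With $N_a(T)=\sum_{t\le T}C_a(t)\I\{a\in A_t\}$ and $\tilde C_a(T)=\sum_{t\le T}m_a(t)$, its regret is
\[
R_T=\sum_{a:\Delta_a>0}\Delta_a\big(\tilde C_a(T)-\E[N_a(T)]\big)+\sum_{a:\Delta_a<0}|\Delta_a|\E[N_a(T)].
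\]

The relevant feature of the arrivals is the size of the batch to which a typical client belongs. For $t\ge3$, define the size-biased law
\[
\sigma_{a,t}(S)=\frac{\E\big[C_a(t)\I\{C_a(t)/\log t\in S\}\big]}{m_a(t)},\qquad S\subset[0,\infty].
\]
For a probability $\sigma$ on the compact space $[0,\infty]$ and $x>0$, define
\begin{equation}\label{eq:I}
I_\sigma(x)=\int\frac{\log(1+xw)}{w}\,\sigma(dw),
\end{equation}
where the integrand equals $x$ at $w=0$ and $0$ at $w=\infty$. Thus $0\le I_\sigma(x)\le x$, and the two extremes are reached only by $\delta_\infty$ and $\delta_0$ respectively. We obtain matching bounds in two regimes.

\begin{definition}\label{def:regimes}
The arrivals of arm $a$ are \emph{moderate} if $\sigma_{a,t}$ converges weakly on $[0,\infty]$ to some $\sigma_a\ne\delta_\infty$.

A \emph{profile} is a positive $C^1$ function $\psi$ on $[1,\infty)$ such that $\psi'/\psi$ is positive and bounded, $\psi(s)/s\to\infty$, and $s\psi'(s)/\psi(s)$ has a limit $\rho\in[1,\infty]$. The arrivals are \emph{fast} with profile $\psi$ if, for every arm $a$, we have $m_a(t)\sim\kappa_a\psi(\log t)$ for some $\kappa_a>0$, and
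\[
\lim_{b\downarrow0}\limsup_{t\to\infty}\PP\big(C_a(t)<b\,m_a(t)\big)=0 .
\]
\end{definition}

Uniformly integrable arrivals are moderate with $\sigma_a=\delta_0$. This includes all bounded arrivals, and all i.i.d.\ arrivals such as the shifted Poisson ones simulated in \cite{ACG}.

\subsection{Applicative example}\label{sec:example}

Suppose that a category usually sends $c^-$ applicants, and that an occasional rush brings $b_t$ more. Let a rush have probability $(\tilde c^+-c^-)/b_t$, so that the mean demand is always $\tilde c^+$. If $b_t/\log t\to w\in[0,\infty]$, the arrivals are moderate with $\sigma=r\delta_0+(1-r)\delta_w$, where $r=c^-/\tilde c^+$. Our results show that the optimal number of loans to this category, when it is non-profitable with divergence $\K$, is asymptotically
\[
\frac{\log T}{r\K+(1-r)\log(1+\K w)/w}.
\]
As $w$ goes from $0$ to $\infty$, this increases from $\log T/\K$ to $(\tilde c^+/c^-)\log T/\K$. These are the two ends of \eqref{eq:old}.

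\subsection{State of the art}

With one reward per pull, the constant $1/\K$ goes back to Lai and Robbins \cite{LR} and to Burnetas and Katehakis \cite{BK}. The analyses of \textsc{kl-UCB}, \textsc{Bayes-UCB} and \textsc{Thompson Sampling} in exponential families are in \cite{CGMMS,Kau,KKM}, and optimal policies for bounded rewards are in \cite{HT10,GHMS}. Ramdas \cite{Ram} has recently characterized the reward models in which this constant is attainable. The obstruction studied here comes from the arrivals, and it is present even for Bernoulli rewards.

In batched bandits \cite{PRCS} the learner usually designs the batches. Imposed batches are considered by Kalkanli and \"Ozg\"ur \cite{KO}, who obtain logarithmic regret for Thompson sampling under subexponential batch growth, and by Qiao and Wu \cite{QW}, whose bounds depend on the relative growth of the batches. In their stochastic models a batch can be split between arms, so a large batch does not force a large experiment. For profitable bandits we know of no improvement on \eqref{eq:old}.

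Several of our tools are borrowed. The change of measure is that of \cite{LR}, and the control of Bayesian policies through posterior odds follows Agrawal and Goyal \cite{AG}. Wiener's Tauberian theorem is a classical route to renewal theorems \cite[Chapter 9]{Rud}. Randomizing the phase of a geometric schedule is a standard idea in linear search \cite{BN,KRT}.

Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:prelim} recalls the three index policies. Section \ref{sec:index} computes their exact regret, and Section \ref{sec:clock} introduces the new algorithm. The bounds are compared in Section \ref{sec:opt}. Complete proofs are in the Appendix.

\section{Lower Bound}\label{sec:lower}

A model is a product $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_K$ of sets of reward laws. For a non-profitable arm, put
\[
\K_a=\K_{\inf}(\nu_a,\tau_a)=\inf\{\mathrm{KL}(\nu_a,\nu'):\ \nu'\in\mathcal D_a\text{ has mean larger than }\tau_a\}.
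\]
We assume that $0<\K_a<\infty$, which holds in the models of the next sections.

\begin{definition}
A strategy is \emph{efficient} if $\sum_{t\le T}\PP(a\notin A_t)=o(T^\alpha)$ for every problem in $\mathcal D$, every profitable arm $a$ and every $\alpha>0$.
\end{definition}

When the $m_a(t)$ grow at most polynomially, the uniformly efficient strategies of \cite{ACG} are efficient. For fast arrivals we also need a time scale on which exploratory pulls are one unit apart. A batch received when $\log t=s$ contains about $\psi(s)$ rewards, and these suffice until $\log t$ is of order $\psi(s)$. This leads to an asymptotic form of Abel's functional equation.

\begin{definition}
A \emph{clock} for $\psi$ is a continuous, piecewise $C^1$, increasing bijection $\Phi:[1,\infty)\to[0,\infty)$ such that, as $s\to\infty$,
\[
\Phi(\psi(s))-\Phi(s)\to1,\qquad s\Phi'(s)\to0,\qquad s^2\Phi'(s)\to\infty .
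\]
Its \emph{rate} is $G(T)=\int_1^{\log T}\psi(s)\Phi'(s)\,ds$.
\end{definition}

Let $\Pi(x)=1$ for $x\le e$ and $\Pi(x)=\log x\cdot\Pi(\log x)$ for $x>e$. This is the product of all the iterated logarithms of $x$ that exceed $1$.

\begin{lemma}\label{lem:clock}
Every profile has a clock. It can be chosen so that
\[
G(T)\sim\begin{cases}
\psi(\log T)\big/\log\big(\psi(\log T)/\log T\big)&\text{if }\rho=1,\\
\psi(\log T)\big/(\rho\log\rho\,\log\log T)&\text{if }1<\rho<\infty,\\
T^\gamma\big/(\gamma\,\Pi(T))&\text{if }\psi(s)=e^{\gamma s}.
\end{cases}
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
For every model, every efficient strategy and every problem in the model, the following hold.\\
(i). For arbitrary arrivals, with the convention $1/0=\infty$,
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{a:\Delta_a<0}\frac{|\Delta_a|}{\limsup_t I_{\sigma_{a,t}}(\K_a)} .
\]
(ii). For fast arrivals and the rate $G$ of any clock,
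\[
\limsup_{T\to\infty}\frac{R_T}{G(T)}\ge\sum_{a:\Delta_a<0}\kappa_a|\Delta_a| .
\]
\end{theorem}

For moderate arrivals the denominator in (i) is $I_{\sigma_a}(\K_a)$. The bound then exceeds the left side of \eqref{eq:old} as soon as $\sigma_a\ne\delta_0$ for one non-profitable arm.

\section{Preliminaries}\label{sec:prelim}

\subsection{One-dimensional Exponential Family}

Unless stated otherwise, $\mathcal D_a$ consists of the laws with density $\exp(\theta x-F(\theta))$ with respect to a fixed measure. The parameter $\theta$ ranges over an open interval $\Theta$, we have $F''>0$, and $\tau_a$ belongs to the set of means $F'(\Theta)$. Let $d(x,y)=\sup_\lambda\{\lambda x-\log\E[e^{\lambda X}]\}$, where $X$ follows the member of the family with mean $y$. Then $\K_a=d(\mu_a,\tau_a)$.

Two statistics summarize the first $n$ rewards of arm $a$. With $\hat\mu_{a,n}$ their average, the first is
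\[
Z_{a,n}=n\,d(\hat\mu_{a,n},\tau_a)\I\{\hat\mu_{a,n}<\tau_a\}.
\]
The second is the posterior probability $P_{a,n}$ that $\mu_a\ge\tau_a$. The prior $\pi$ can be any probability with a positive density on $\Theta$.

\subsection{Index Policies}

Fix $c\ge3$. Let $f(t)=\log t+c\log\log t$ for $t\ge3$, and $f(t)=f(3)$ for $t<3$. The policies of \cite{ACG} pull every arm in round $1$, and afterwards compare an index with $\tau_a$. Writing $n=N_a(t)$, this amounts to pulling $a$ in round $t+1$
\begin{itemize}
\item if $Z_{a,n}\le f(t)$, for \textsc{kl-UCB-4P};
\item if $P_{a,n}\ge e^{-f(t)}$, for \textsc{Bayes-UCB-4P};
\item with probability $P_{a,n}$, for \textsc{TS-4P}.
\end{itemize}
None of them uses the laws of the arrivals. We run both Bayesian policies with the ordinary posterior of a proper prior. In \cite{ACG}, \textsc{TS-4P} uses the Jeffreys prior, which may be improper (see Remark \ref{rem:jeffreys}).

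\section{The \textsc{kl-UCB-4P}, \textsc{Bayes-UCB-4P} and \textsc{TS-4P} Algorithms}\label{sec:index}

\subsection{Analysis}

Call a pair $(\sigma,x)$ \emph{resonant} if, for some $\lambda>0$, the law $\sigma$ is carried by $\{(e^{k\lambda}-1)/x:k=1,2,\dots\}\cup\{\infty\}$. This cannot happen if $0$ is in the support of $\sigma$, or if $\sigma$ is not purely atomic.

\begin{theorem}\label{thm:index}
Each of the three policies has the following properties.\\
(i). If $a$ is non-profitable and $C_a(t)\le c_a^+$ for all $t$, then for all $\epsilon>0$ and $T\ge1$,
\[
\E[N_a(T)]\le(1+\epsilon)\frac{\log T}{\K_a}+c_a^+H_1(\epsilon).
\]
(ii). If $a$ is non-profitable, its arrivals are moderate and $(\sigma_a,\K_a)$ is not resonant, then
\[
\lim_{T\to\infty}\frac{\E[N_a(T)]}{\log T}=\frac1{I_{\sigma_a}(\K_a)} .
\]
(iii). If $a$ is profitable, then $\sum_{t\ge1}\PP(a\notin A_t)\le H_2$. Consequently $\tilde C_a(T)-\E[N_a(T)]$ is at most $H_2\max_{t\le T}m_a(t)$, and it is $o(\log T)$ for moderate arrivals.\\
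The constants $H_1(\epsilon)$ and $H_2$ are finite and do not depend on the arrivals.
\end{theorem}

Part (i), which is elementary, already removes the factor $\tilde c_a^+/c_a^-$ from \eqref{eq:old}. Part (ii) is the main statement.

\begin{remark}\label{rem:resonance}
Resonance cannot be ignored. If $C_a(1)$ is a large enough constant and $C_a(t)=\lceil\log t\rceil$ for $t\ge2$, then $\sigma_a=\delta_1$ and \textsc{kl-UCB-4P} has $\limsup\E[N_a(T)]/\log T>1/I_{\sigma_a}(\K_a)$. See Appendix \ref{app:resonance}.
\end{remark}

\begin{remark}\label{rem:jeffreys}
Part (iii) can fail for improper priors. Take exponential rewards, $C_a(t)=1$ and the Jeffreys prior. After a first reward $X$, \textsc{TS-4P} skips the next $j$ rounds with probability $e^{-jX/\tau_a}$. The expected number of skipped rounds is thus at least $\sum_{1\le j<T}(1+j\mu_a/\tau_a)^{-1}$, which is of order $\log T$. The constant bound stated for profitable arms in \cite{ACG} therefore needs a restriction on the family. A similar sensitivity to the prior was found in \cite{HT14}.
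\end{remark}

\subsection{Sketch of proof}

(i). For each $n$, at most one pull is made with exactly $n$ rewards in hand. The probability that it occurs while $n\K_a>(1+\epsilon)\log t$ is exponentially small in $n$. Counting clients instead of rounds gives the bound.

(ii). With an almost sure version of the Lai--Robbins bound, this shows that $\K_aN_a(t-1)\sim\log t$ along the pulls. On the scale $v=\log\log t$, a pull therefore covers an interval of length about $\log(1+\K_aC_a(t)/\log t)$, and these intervals nearly tile the line. Taking expectations gives a convolution equation for the limiting intensity of accepted clients. The Fourier transform of its kernel has no zero unless there is resonance, and Wiener's theorem then forces the intensity to be constant.

(iii). For \textsc{kl-UCB-4P} we sum a deviation bound over $t$. For the Bayesian policies, the expected wait with $n$ rewards in hand is at most a constant times the mean posterior odds against profitability, which decay geometrically in $n$.

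\subsection{Extension to General Bounded Rewards}\label{sec:bounded}

Let $\mathcal D_a$ be the set of all laws on $[0,1]$, with $0<\tau_a<1$. Redefine $Z_{a,n}=n\K_{\inf}(\hat\nu_{a,n},\tau_a)$, where $\hat\nu_{a,n}$ is the empirical law. This turns \textsc{kl-UCB-4P} into the empirical-likelihood policy of \cite{CGMMS}, which is simulated but not analyzed in \cite{ACG}. Our proofs use $Z_{a,n}$ only through Lemma \ref{lem:Z}, which we establish in both models. Hence Theorem \ref{thm:index} for this policy, Theorem \ref{thm:clock} and Corollary \ref{cor:main} all hold for bounded rewards, with the non-parametric $\K_a$.

\section{The \textsc{Clock-UCB-4P} Algorithm}\label{sec:clock}

\subsection{Analysis}

When batches are large, exploratory pulls are rare and expensive, and the expected regret jumps wherever they concentrate. The new algorithm makes these pulls slightly early, at randomized dates. It treats the arms separately, so we drop the index $a$. It uses the laws of the arrivals and covers the two remaining cases.

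\begin{itemize}
\item[(M)] The arrivals are moderate and $\sigma([0,2w_0])=0$ for some $w_0>0$. We set $\psi(s)=s$ and $\Phi=\log$, so that $G(T)=\log T-1$. Round $t$ is called \emph{large} if $C(t)>w_0\log t$. The finitely many rounds for which this event has probability zero are also declared large.
\item[(F)] The arrivals are fast, and $\Phi$ is any clock for their profile $\psi$. Every round is large.
\end{itemize}

Let $Q_t$ be the quantile function of $C(t)$ given that round $t$ is large. The \emph{rank} $\xi_t$ of a large round is drawn uniformly from $\{\xi\in(0,1):Q_t(\xi)=C(t)\}$. For $i\ge1$ and $x\ge0$, put
\[
y_i(x,\xi)=\min\Big\{i,\ \inf_{t\ge\max(i,3)}\ \inf_{1\le s\le\log t}\big[\Phi(s+xQ_t(\xi))-\Phi(s)\big]\Big\}.
\]
This is the clock time that a batch of rank $\xi$ is sure to cover when each reward is credited with information $x$. It is nondecreasing in $i$ and in $x$. The credit used at step $i$ is
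\[
x_i=\big(Z_i/i-i^{-1/4}\big)_+\ \text{ in case (M)},\qquad x_i=1/k_i\ \text{ in case (F)},
\]
where $k_i$ is the largest integer $k\le i$ with $\int_0^1\min\{1,y_i(1/k,\xi)\}\,d\xi\ge1-1/k$.

Finally, let $V_2,V_3,\dots$ be independent and uniform on $[0,1]$. Define a continuous random time change $\Gamma$ by $\Gamma(u)=u$ on $[0,4]$ and $\Gamma'=1-V_j/j$ on $(2^j,2^{j+1})$ for $j\ge2$.

\begin{algorithm}
\caption{\textsc{Clock-UCB-4P}, for one arm}
\begin{algorithmic}[1]
\STATE Draw $\Gamma$, pull in round $1$, and set $i\gets1$, $U_1\gets0$, $s_1\gets1$
\FOR{$t=2,3,\dots$}
\IF{$\log t\ge s_i$}
\STATE Pull the arm (\emph{scheduled} pull)
\IF{round $t$ is large}
\STATE $t_i\gets t$, \ $U_{i+1}\gets U_i+y_i(x_i,\xi_t)$, \ $s_{i+1}\gets\Phi^{-1}(\Gamma(U_{i+1}))$, \ $i\gets i+1$
\ENDIF
\ELSIF{$Z_{N(t-1)}\le f(t-1)$}
\STATE Pull the arm (\emph{extra} pull)
\ENDIF
\ENDFOR
\end{algorithmic}
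\end{algorithm}

At least $i$ rewards have been seen by round $t_i$, so $x_i$ is available when it is needed.

\begin{theorem}\label{thm:clock}
\textsc{Clock-UCB-4P} has the following properties.\\
(i). If $a$ is non-profitable, then
\[
\limsup_{T\to\infty}\frac{\E[N_a(T)]}{G(T)}\le\begin{cases}1/I_{\sigma_a}(\K_a)&\text{in case (M)},\\ \kappa_a&\text{in case (F)}.\end{cases}
\]
(ii). If $a$ is profitable, then $\sum_t\PP(a\notin A_t)<\infty$ and $\tilde C_a(T)-\E[N_a(T)]=o(G(T))$.
\end{theorem}

\subsection{Sketch of proof}

(i). The increments of $(U_i)$ depend on the batches only through their ranks, so this sequence is independent of $\Gamma$. A Wald-type argument bounds its mean density on long intervals. The variable $V_j$ shifts all late points $\Gamma(U_i)$ uniformly over a length $2^j/j$, which converts this average bound into a pointwise one. Since $\Gamma'\to1$, the shift costs nothing to first order. Since $\Gamma'\le1$, the schedule stays ahead of the \textsc{kl-UCB-4P} rule, and extra pulls are negligible.

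(ii). The algorithm pulls whenever the \textsc{kl-UCB-4P} rule asks for it, so the same deviation bound applies.

\section{Asymptotic Optimality}\label{sec:opt}

For moderate arrivals, run \textsc{kl-UCB-4P} on the arms for which $0$ is in the support of $\sigma_a$, and \textsc{Clock-UCB-4P} on the others. For fast arrivals, run \textsc{Clock-UCB-4P} on every arm. Theorems \ref{thm:lower}, \ref{thm:index} and \ref{thm:clock} give our main result.

\begin{corollary}\label{cor:main}
This strategy is efficient, and on every problem it satisfies
\begin{align*}
\limsup_{T\to\infty}\frac{R_T}{\log T}&=\sum_{a:\Delta_a<0}\frac{|\Delta_a|}{I_{\sigma_a}(\K_a)}&&\text{for moderate arrivals},\\
\limsup_{T\to\infty}\frac{R_T}{G(T)}&=\sum_{a:\Delta_a<0}\kappa_a|\Delta_a|&&\text{for fast arrivals}.
\end{align*}
No efficient strategy achieves a smaller value on any problem. For moderate arrivals, each of the three index policies achieves the first value, as a limit, on every problem without resonance.
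\end{corollary}

Any strategy whose regret has the stated order on every problem is efficient, so that requirement excludes no competitor. For fast arrivals this follows from Lemma \ref{lem:abel} with $r_t=m_a(t)\PP(a\notin A_t)$. Table \ref{tab} gives examples. In the fast regime the divergence disappears from the leading term.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Arrivals $C_a(t)$ & Optimal leading term of $\E[N_a(T)]$\\
\midrule
bounded, or i.i.d., or $1+\mathcal P(o(\log t))$ & $\log T/\K_a$\\
$1+\mathcal P(w\log t)$ & $w\log T/\log(1+w\K_a)$\\
$\lceil W_t\log t\rceil$, $W_t>0$ i.i.d.\ integrable & $\E[W_1]\log T/\E[\log(1+\K_aW_1)]$\\
$1+\mathcal P((\log t)^\rho)$, $\rho>1$ & $(\log T)^\rho/(\rho\log\rho\,\log\log T)$\\
$1+\mathcal P(t^\gamma)$, $\gamma>0$ & $T^\gamma/(\gamma\,\Pi(T))$\\
\bottomrule
\end{tabular}
\caption{Clients accepted from a non-profitable arm, in the sense of Corollary \ref{cor:main}. Here $\mathcal P(\lambda)$ is a Poisson variable with mean $\lambda$.}\label{tab}
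\end{table}

\section{Conclusion}

For moderate arrivals, the cost of irregular demand is given by the single formula \eqref{eq:I}. The Lai--Robbins constant survives exactly when a typical client comes in a batch of size $o(\log t)$. For faster growth, up to polynomial, the optimal regret is given by a solution of Abel's equation.

Our lower bounds concern the upper limit of the regret of strategies that ignore the horizon. They do not apply to a lender who knows $T$ and can explore while batches are still small. The matching upper bounds need the regularity in Definition \ref{def:regimes}. We do not know whether the guarantees of \textsc{Clock-UCB-4P} can be obtained without knowing the laws of the arrivals.

\appendix
\section{Appendix}

When one arm is fixed we drop its index and write $C_t$, $m_t$ and $p_t=\PP(a\in A_t)$. Its rewards are read in order from an i.i.d.\ sequence $X_1,X_2,\dots$ independent of everything else, which does not change the law of the process. We often use that $C_t$ is independent of the decision taken in round $t$. The letters $B$ and $\beta$ denote positive constants that may change from line to line. They may depend on the problem and on fixed parameters such as $\eta$, but not on running indices.

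\subsection{Proof of Lemma \ref{lem:clock}}

It suffices to define $\Phi$ for large $s$, up to an additive constant. In each case the equivalent of $G$ follows from l'H\^opital's rule.

If $\rho=1$, let $b(s)=\log(\psi(s)/s)$ and $\Phi'(s)=1/(sb(s))$. We have $b\to\infty$ and $sb'(s)\to0$. Hence $b(s)=o(\log s)$, so $\Phi\to\infty$ and both conditions on $\Phi'$ hold. The interval $[s,\psi(s)]$ has logarithmic length $b(s)$, and $b$ varies by $o(b(s))$ on it. Thus $\Phi(\psi(s))-\Phi(s)\to1$.

If $1<\rho<\infty$, then $\log\psi(s)\sim\rho\log s$, and $\Phi(s)=\log\log s/\log\rho$ works.

If $\rho=\infty$, then $\psi(s)/s^2\to\infty$. Since $\psi'/\psi$ is bounded, there is $s_0\ge1$ beyond which $\psi\ge2s$, $s\psi'\ge2\psi$ and $\psi^2\ge2s^2\psi'$. Let $\Phi(s)=(s-1)/(\psi(s_0)-s_0)$ on $[1,\psi(s_0)]$, and extend it by $\Phi(\psi(s))=\Phi(s)+1$ for $s\ge s_0$. Then $\Phi'(\psi(s))=\Phi'(s)/\psi'(s)$. Passing from $s$ to $\psi(s)$ therefore divides $s\Phi'(s)$ by at least $2$ and multiplies $s^2\Phi'(s)$ by at least $2$. So $\Phi$ is a clock.

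For $\psi(s)=e^{\gamma s}$ we may instead take $\Phi(s)=\int_1^s dx/(x\Pi(x))$, which is the generalized logarithm of \cite{CO} up to a constant. Substituting $x=e^y$ gives $\Phi(e^s)=1+\Phi(s)$ for $s\ge1$. Since $s\Phi'(s)=1/\Pi(s)\to0$, we get $\Phi(e^{\gamma s})-\Phi(s)\to1$. The function $\varepsilon(x)=x\Pi'(x)/\Pi(x)$ vanishes for $x<e$ and satisfies $\varepsilon(x)=(1+\varepsilon(\log x))/\log x$ for $x>e$. By induction $\varepsilon\le1$, and so $\varepsilon\to0$. Hence $s^2\Phi'(s)=s/\Pi(s)\to\infty$, and $G(T)=\int_e^Tt^{\gamma-1}\,dt/\Pi(t)\sim T^\gamma/(\gamma\Pi(T))$.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:as}
For arbitrary arrivals, an efficient strategy and a non-profitable arm, $\liminf_T N(T)/\log T\ge1/\K$ almost surely.
\end{lemma}
\begin{proof}
Let $D>D'>\K$, and choose a profitable $\nu'\in\mathcal D_a$ with $\mathrm{KL}(\nu,\nu')<D'$. Let $\PP'$ refer to the problem in which $\nu'$ replaces $\nu$. Put $n_T=\lfloor\log T/D\rfloor$ and $L_n=\sum_{i\le n}\log\frac{d\nu}{d\nu'}(X_i)$. The event $E_T=\{N(T)\le n_T\}$ depends on $(X_i)$ only through its first $n_T$ terms, and on it at least $T-n_T$ rounds are skipped. By a change of measure and Markov's inequality, for every $\alpha>0$,
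\[
\PP(E_T,\ L_{n_T}\le D'n_T)\le e^{D'n_T}\PP'(E_T)=o(T^{D'/D+\alpha-1}).
\]
For small $\alpha$ this is summable along $T=2^k$. By the strong law, $L_n\le D'n$ eventually. Hence, almost surely, $N(2^k)>n_{2^k}$ for all large $k$. As $N$ is nondecreasing, $\liminf N(T)/\log T\ge1/D$. Let $D\downarrow\K$.
\end{proof}

To treat both parts together, set $\psi(s)=s$, $\Phi=\log$ and $G(T)=\log T-1$ in part (i).

\begin{lemma}\label{lem:abel}
For any numbers $r_t\ge0$,
\[
\limsup_T\frac1{\Phi(\log T)}\sum_{t=3}^T\frac{r_t}{\psi(\log t)}\le\limsup_T\frac1{G(T)}\sum_{t=3}^Tr_t .
\]
\end{lemma}
\begin{proof}
If $\lambda$ exceeds the right side, then $\sum_{t=3}^Tr_t\le B+\lambda(G(T)-G(3))$ for all $T\ge3$. The weights $1/\psi(\log t)$ decrease, so summation by parts gives
\[
\sum_{t=3}^T\frac{r_t}{\psi(\log t)}\le\frac B{\psi(\log3)}+\lambda\sum_{t=4}^T\frac{G(t)-G(t-1)}{\psi(\log t)}\le\frac B{\psi(\log3)}+\lambda\Phi(\log T).
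\]
\end{proof}

Fix a non-profitable arm and $D>\K$, and let $S_t=DN(t)$. By Lemma \ref{lem:as}, almost surely $S_{t-1}\ge\log t$ for all large $t$. Define
\[
\Lambda_a=\liminf_T\frac1{\Phi(\log T)}\sum_{t=3}^T\frac{p_tm_t}{\psi(\log t)} .
\]

(i). Almost surely, for large $t$,
\[
\log S_t-\log S_{t-1}\le\I\{a\in A_t\}\log(1+DC_t/\log t).
\]
The sum of the right sides over $3\le t\le T$ is thus at least $(1-o(1))\log\log T$, almost surely. The right side has expectation $p_tm_tI_{\sigma_t}(D)/\log t$, and $I_{\sigma_t}(D)\le(D/\K)I_{\sigma_t}(\K)$ by concavity. Fatou's lemma, followed by $D\downarrow\K$, gives $\Lambda_a\ge1/\limsup_tI_{\sigma_t}(\K)$.

(ii). Fix $\eta>0$. Almost surely, for large $t$, we have $m_t\le2\kappa\psi(S_{t-1})$ and $S_{t-1}\le\psi(S_{t-1})$. Hence $S_t\le(1+2\kappa DC_t/m_t)\psi(S_{t-1})$. The first two properties of a clock then give, for large $t$,
\[
\Phi(S_t)-\Phi(S_{t-1})\le\I\{a\in A_t\}\big(1+\eta+\eta\log(1+2\kappa DC_t/m_t)\big).
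\]
The right side has expectation at most $p_t(1+\eta+2\eta\kappa D)$. Summing, using Fatou's lemma and letting $\eta\downarrow0$, we get $\liminf_T\sum_{t\le T}p_t/\Phi(\log T)\ge1$. So $\Lambda_a\ge\kappa_a$.

In both cases, apply Lemma \ref{lem:abel} to $r_t=\sum_{a:\Delta_a<0}|\Delta_a|m_a(t)\PP(a\in A_t)$. Lower limits are superadditive, so $\limsup R_T/G(T)\ge\sum_{a:\Delta_a<0}|\Delta_a|\Lambda_a$.

\subsection{Concentration lemmas}

\begin{lemma}\label{lem:Z}
The following hold in exponential families and in the model of Section \ref{sec:bounded}.\\
(a). For a non-profitable arm, $\PP(Z_n<n(\K-\eta))\le Be^{-\beta n}$ for each $\eta>0$, and $Z_n=n\K+o(n^{2/3})$ almost surely.\\
(b). For a profitable arm, $\sum_{n\ge1}\PP(Z_n>z)\le B(1+z)e^{-z}$ for all $z\ge0$.
\end{lemma}
\begin{proof}
For (b) it suffices to show that $\PP(Z_n>z)\le\min(Be^{-z},e^{-\beta n})$. The second bound is Chernoff's inequality, since $Z_n>0$ implies $\hat\mu_n<\tau$.

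\emph{Exponential families.} The function $d(\cdot,\tau)$ is Lipschitz near $\mu$, and $\PP(|\hat\mu_n-\mu|>\delta)\le2e^{-\beta n\delta^2}$ for small $\delta$. With the Borel--Cantelli lemma, this gives (a). For $x<\tau<\mu$ we have $d(x,\tau)\le d(x,\mu)$, so Chernoff's inequality gives $\PP(Z_n>z)\le e^{-z}$.

\emph{Bounded rewards.} Let $\ell(x)=(\tau-x)/(1-\tau)\ge-1$. For every law $\nu$ on $[0,1]$, by \cite{HT10} (see also \cite{GHMS}),
\[
\K_{\inf}(\nu,\tau)=\max_{0\le\lambda\le1}\int\log(1+\lambda\ell)\,d\nu\le\log\frac1{1-\tau}.
\]
By concavity, restricting to $\lambda\le1-\delta$ loses at most a fraction $\delta$ of the maximum. For such $\lambda$ the integrand is monotone, with total variation at most $\log\frac1{\delta(1-\tau)}$. If $\varepsilon_n$ is the Kolmogorov distance between $\hat\nu_n$ and $\nu$, integration by parts gives
\[
|Z_n/n-\K|\le\delta\log\frac1{1-\tau}+\varepsilon_n\log\frac1{\delta(1-\tau)} .
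\]
Moreover $\PP(\varepsilon_n>\varepsilon)\le2e^{-2n\varepsilon^2}$ by \cite{Mas}. Taking $\delta$ small and fixed proves the first claim of (a), and taking $\delta=1/n$ proves the second.

For (b) we use the mixture inequality of \cite{Cov}. The polynomial $\prod_{i\le n}(1+\lambda\ell(X_i))$ is a nonnegative combination of the $\lambda^k(1-\lambda)^{n-k}$. On $[0,1]$ each of these is at most $\binom nk^{-1}$, which is $n+1$ times its integral. With $b=\Delta/(1-\tau)\in(0,1]$, we obtain $\E[e^{Z_n}]\le(n+1)\int_0^1(1-\lambda b)^n\,d\lambda\le1/b$. Markov's inequality concludes.
\end{proof}

\begin{lemma}\label{lem:P}
(a). For a non-profitable arm, $\PP(P_n>e^{-n(\K-\eta)})\le Be^{-\beta n}$ for each $\eta>0$.\\
(b). For a profitable arm, $\E[1/P_n-1]\le Be^{-\beta n}$.
\end{lemma}
\begin{proof}
Let $\theta$ and $\theta_\tau$ be the parameters with means $\mu$ and $\tau$, and let $L(u)=\exp(n(u\hat\mu_n-F(u)))$.

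(a). The function $(x,u)\mapsto(u-\theta_\tau)x-F(u)+F(\theta_\tau)$ equals $\K$ at $(\mu,\theta)$. It therefore exceeds $\K-\eta/2$ on a neighborhood $[\mu-\delta,\mu+\delta]\times\Theta_0$, with $\mu+\delta<\tau$. If $|\hat\mu_n-\mu|\le\delta$, then $L$ decreases beyond $\theta_\tau$, so
\[
P_n\le L(\theta_\tau)\Big/\int_{\Theta_0}L\,d\pi\le e^{-n(\K-\eta/2)}/\pi(\Theta_0).
\]
Chernoff's inequality concludes.

(b). Take $\Theta_0=[\theta_1,\theta_2]\subset(\theta_\tau,\theta)$ with $\theta_1<\theta_2$. By the Cauchy--Schwarz inequality,
\[
\frac1{P_n}-1\le\frac{\int_{u<\theta_\tau}L\,d\pi}{\int_{\Theta_0}L\,d\pi}\le\frac1{\pi(\Theta_0)^2}\int_{u<\theta_\tau}\int_{\Theta_0}\frac{L(u)}{L(v)}\,\pi(dv)\,\pi(du).
\]
For such $u$ and $v$,
\begin{align*}
-\frac1n\log\E\frac{L(u)}{L(v)}&=\int_0^{v-u}\big(F'(\theta-x)-F'(v-x)\big)\,dx\\
&\ge\int_0^{\theta_1-\theta_\tau}\big(F'(\theta-x)-F'(\theta_2-x)\big)\,dx,
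\end{align*}
and the last integral is a positive constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:index}}\label{app:index}

We start with (iii), because (ii) uses the efficiency of the policies. We first record a property of moderate arrivals. The integral $\int\min(1,1/w)\,\sigma_t(dw)$ is positive and has a positive limit, so
\begin{equation}\label{eq:trunc}
m_t\le B\E[\min(C_t,\log t)]\le B\log t\qquad(t\ge3).
\end{equation}

(iii). For \textsc{kl-UCB-4P}, Lemma \ref{lem:Z}(b) and $c\ge3$ give
\begin{equation}\label{eq:skip}
\PP(a\notin A_{t+1})\le\sum_n\PP(Z_n>f(t))\le\frac B{t\log^2t}\qquad(t\ge3).
\end{equation}
For the other policies, count the rounds skipped with exactly $n$ rewards in hand. For \textsc{TS-4P}, this number has conditional mean at most $1/P_n-1$ given the rewards. For \textsc{Bayes-UCB-4P}, skipping round $t+1$ requires $\max(t,3)\le e^{f(t)}<1/P_n$, so the number is at most $\frac32(1/P_n-1)$. Summing over $n$ with Lemma \ref{lem:P}(b) gives $H_2$.

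The remaining claims follow from $\tilde C(T)-\E[N(T)]=\sum_{t\le T}m_t(1-p_t)$, using \eqref{eq:trunc} and dominated convergence in the moderate case.

\medskip
(i). Call a pull in round $t$ \emph{$\epsilon$-premature} if $\K N(t-1)>(1+\epsilon)\log t$, and let $J_\epsilon$ be the total number of such pulls. For each $n\ge1$, at most one pull has $N(t-1)=n$. It is premature only if $t<T_n=e^{n\K/(1+\epsilon)}$. There is $\eta>0$ such that $f(T_n)\le n(\K-2\eta)$ for large $n$. The probability of such a pull is at most
\[
\PP(Z_n\le f(T_n)),\qquad\PP(P_n\ge e^{-f(T_n)}),\qquad\E[\min(1,T_nP_n)]
\]
for the three policies respectively. By Lemmas \ref{lem:Z}(a) and \ref{lem:P}(a), each is at most $Be^{-\beta n}$. So $\E[J_\epsilon]$ is bounded independently of the arrivals.

The pulls preceding the last non-premature pull up to round $T$ bring at most $(1+\epsilon)\log T/\K$ clients. Hence, for every $b>0$,
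\begin{equation}\label{eq:path}
\sum_{t\le T}\I\{a\in A_t\}\min(C_t,b)\le(1+\epsilon)\frac{\log T}\K+b(1+J_\epsilon).
\end{equation}
Taking $b=c^+$ proves (i).

\medskip
(ii). \emph{Step 1: the intensity measure.} By \eqref{eq:trunc}, and \eqref{eq:path} with $b=\log T$, we have $\E[N(T)]=O(\log T)$. Put $v_t=\log\log t$ and, for $x\ge0$,
\[
\M_x=\sum_{t\ge3}\frac{p_tm_t}{\log t}\,\delta_{v_t-x}.
\]
Since $\M_0([v,v+1])\le e^{-v}\E[N(\lfloor\exp e^{v+1}\rfloor)]$, we get
\begin{equation}\label{eq:tb}
\sup_{x,v}\M_x([v,v+1])<\infty .
\end{equation}
Write $I=I_\sigma(\K)$. We will show that $\M_x\to I^{-1}\Leb$ vaguely as $x\to\infty$. With \eqref{eq:tb} this proves (ii), because
\[
\frac{\E[N(T)-N(2)]}{\log T}=\int_{v\le0}e^v\,\M_{v_T}(dv).
\]

\emph{Step 2: the tiling.} Let $\varphi$ be $C^1$ with support in $[-L,L]$. Put $\chi(z)=\varphi(\log z)/z$ and $s=e^x$. Define
\[
\Xi_x=\sum_{t\ge3}\I\{a\in A_t\}\int_0^{\K C_t/s}\chi\Big(\frac{\log t}s+z\Big)dz,
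\]
and define $\Xi'_x$ in the same way with $\K N(t-1)$ in place of $\log t$.

The policy is efficient by (iii). By Lemma \ref{lem:as} and the finiteness of every $J_\epsilon$, almost surely $N(t)\to\infty$ and $\K N(t-1)/\log t\to1$ along the pulls. The sum $\Xi_x'$ telescopes to $\int_{\K N(2)/s}^\infty\chi$, which equals $\int\varphi$ for large $x$.

By \eqref{eq:path} with $\epsilon=1$,
\[
\Sigma_x:=\sum_{t:\,\log t\le2e^Ls}\I\{a\in A_t\}\min(\K C_t/s,e^L)\le e^L(5+J_1).
\]
Fix $\eta\in(0,1/2)$. Only finitely many pulls have $|\K N(t-1)/\log t-1|>\eta$, and their terms vanish in both sums when $x$ is large. The other pulls contribute only if $\log t\le2e^Ls$. Their two integrands vanish for $z>e^L$ and differ by at most $2\eta e^L\|\chi'\|_\infty$. So $|\Xi_x-\Xi'_x|\le2\eta e^L\|\chi'\|_\infty\Sigma_x$ for large $x$, and therefore $\Xi_x\to\int\varphi$ almost surely. Also $|\Xi_x|\le\|\chi\|_\infty\Sigma_x$ for all $x$. By dominated convergence, $\E[\Xi_x]\to\int\varphi$.

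\emph{Step 3: the convolution equation.} The substitution $\log t/s+z=e^{v_t-x+y}$ gives
\[
\E[\Xi_x]=\sum_{t\ge3}\frac{p_tm_t}{\log t}\,k_t(v_t-x),
\]
where
\[
k_t(v)=\int g(v,w)\,\sigma_t(dw),\qquad g(v,w)=\frac1w\int_0^{\log(1+\K w)}\varphi(v+y)\,dy.
\]
With $g(v,0)=\K\varphi(v)$ and $g(v,\infty)=0$, the function $g$ is continuous in $w\in[0,\infty]$. It is bounded by $\K\|\varphi\|_\infty$ and is $\K\|\varphi'\|_\infty$-Lipschitz in $v$. If $g(v,w)\ne0$, then $v\le L$ and $1+\K w\ge e^{-L-v}$. Together with $|g|\le\|\varphi\|_1/w$, this yields $|g(v,w)|\le Be^v\I\{v\le L\}$.

It follows that $k_t$ converges uniformly to $k(v)=\int g(v,w)\,\sigma(dw)$, and that all these functions obey the same exponential bound. By \eqref{eq:tb}, $\int k\,d\M_x\to\int\varphi$. Now $k(v)=\int\varphi(v+y)\,\omega(dy)$, where
\[
\omega=\K\sigma(\{0\})\,\delta_0+\int_{(0,\infty)}\frac1w\,\Leb|_{[0,\log(1+\K w)]}\,\sigma(dw)
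\]
has total mass $I$. Since $\varphi$ is arbitrary, every vague limit point $\M_\infty$ of $\M_x$ as $x\to\infty$ satisfies $\M_\infty*\omega=\Leb$.

\emph{Step 4: uniqueness.} We have $\hat\omega(0)=I>0$ and, for $\zeta\ne0$,
\[
\hat\omega(\zeta)=\K\sigma(\{0\})+\int_{(0,\infty)}\frac{e^{\mathrm i\zeta\log(1+\K w)}-1}{\mathrm i\zeta w}\,\sigma(dw).
\]
The integrand has imaginary part $(1-\cos(\zeta\log(1+\K w)))/(\zeta w)$, which has constant sign. So $\hat\omega(\zeta)=0$ forces $\zeta\log(1+\K w)\in2\pi\mathbb Z$ for $\sigma$-almost every $w\in(0,\infty)$, and then $\sigma(\{0\})=0$. This is resonance. Hence $\hat\omega$ has no zero.

Wiener's theorem \cite[Chapter 9]{Rud} states that if $h\in L^1(\mathbb R)$ has a nowhere vanishing Fourier transform, $b\in L^\infty(\mathbb R)$ and $b*h=0$, then $b=0$ almost everywhere. Let $h$ be the convolution of $\omega$ with a Gaussian density. For a continuous $\phi$ with compact support, let $b=\phi*\M_\infty-I^{-1}\int\phi$. This function is continuous, it is bounded by \eqref{eq:tb}, and $b*\omega=0$. Thus $b=0$, which means that $\M_\infty=I^{-1}\Leb$. By \eqref{eq:tb} the family $(\M_x)$ is vaguely relatively compact, so it converges to this measure.

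\subsection{Proof of Remark \ref{rem:resonance}}\label{app:resonance}

Let $n_k$ be the number of rewards in hand after the $k$-th pull, so that $n_1=C_1$. By Lemma \ref{lem:Z}(a), the event $\Omega=\{|Z_n-n\K|\le n^{2/3}\text{ for all }n\ge n_1\}$ has probability tending to $1$ as $n_1\to\infty$. On $\Omega$ and for large $n_1$, induction on $k$ shows that the next pull occurs in a round $r_{k+1}$ with
\[
\log r_{k+1}=\K n_k\big(1+O(n_k^{-1/3})\big),\qquad n_{k+1}=(1+\K)n_k\big(1+O(n_k^{-1/3})\big).
\]
The errors decay geometrically, so $n_k=n_1(1+\K)^{k-1}(1+O(n_1^{-1/3}))$ uniformly in $k$. Fix $\eta>0$ and consider the deterministic horizons $T_k=\lfloor\exp((1+\eta)\K n_1(1+\K)^{k-1})\rfloor$. For large $n_1$ we have $r_{k+1}\le T_k$ on $\Omega$, and so
\[
\limsup_T\frac{\E[N(T)]}{\log T}\ge\PP(\Omega)\,\frac{1-\eta}{1+\eta}\cdot\frac{1+\K}\K .
\]
Since $(1+\K)/\K>1/\log(1+\K)$, the claim follows by taking $\eta$ small and $n_1$ large.

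\subsection{Proof of Theorem \ref{thm:clock}}

Let $q_t$ be the probability that round $t$ is large. In case (F), put $h=1$. In case (M), define $\kappa$ by $1/\kappa=\int\sigma(dw)/w\in(0,\infty)$, and put $h=\kappa I_\sigma(\K)$. The bound claimed in (i) is $\kappa/h$ in both cases.

In case (M), for every bounded continuous $g$ on $[0,\infty)$,
\[
\frac{\log t}{m_t}\E\Big[g\Big(\frac{C_t}{\log t}\Big)\I\{C_t>w_0\log t\}\Big]=\int_{w>w_0}\frac{g(w)}w\,\sigma_t(dw)\longrightarrow\int\frac{g(w)}w\,\sigma(dw),
\]
where the integrand is $0$ at $\infty$. So the law of $C_t/\log t$ on large rounds converges to $\kappa\,\sigma(dw)/w$. If $Q$ is the quantile function of this limit, then $h=\int_0^1\log(1+\K Q(\xi))\,d\xi$. Taking $g=1$ in case (M), and using Definition \ref{def:regimes} in case (F), we have
\begin{equation}\label{eq:mq}
m_t/q_t\sim\kappa\psi(\log t),\qquad q_t\ge\beta/\log t\quad(t\ge3).
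\end{equation}
In both cases $\psi'\le B_0\psi$ for some $B_0$, so $\psi(\log t)$ and $m_t$ grow at most polynomially. Also $\Phi(s)=O(\log s)$, $s^2\Phi'(s)\to\infty$ and $G(T)\to\infty$.

\medskip
(ii). The bound \eqref{eq:skip} remains valid, so $\sum_t(1-p_t)<\infty$. With \eqref{eq:mq} it gives
\[
\tilde C(T)-\E[N(T)]=O\Big(1+\int_1^{\log T}\psi(s)s^{-2}\,ds\Big)=o(G(T)).
\]

(i). Let the arm be non-profitable. The main tool is the following lemma, proved in Appendix \ref{app:density}.

\begin{lemma}\label{lem:density}
(a). We have $\PP(U_n\le\beta n)\le Be^{-\beta n}$.\\
(b). For each $\eta>0$ there is $u_0$ such that, for every measurable $g\ge0$ on $[0,\infty)$ vanishing on $[0,u_0]$,
\[
\E\sum_{i\ge1}g(\Gamma(U_i))\le\frac{1+\eta}h\int_0^\infty g(u)\,du .
\]
\end{lemma}

Put $t_0=1$. Since $\sum_tq_t=\infty$, all the $t_i$ are finite almost surely. A round $t\in(t_{i-1},t_i]$ is scheduled exactly when $\log t\ge s_i$, and the $t_i$ are the large scheduled rounds. The sequence $(s_i)$ is nondecreasing.

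\emph{Step 1: scheduled pulls.} Whether round $t$ is scheduled is independent of $C_t$. So the expected number of clients in scheduled pulls up to round $T$ is
\begin{equation}\label{eq:sched}
\sum_{t\le T}m_t\PP(t\text{ is scheduled})=\E\sum_{i\ge1}\frac{m_{t_i}}{q_{t_i}}\I\{t_i\le T\}.
\end{equation}
Fix $\eta>0$, and call $t_i$ \emph{late} if $\log t_i>s_i+\eta$. Suppose that $t=t_i$ is late and $te^{-\eta}\ge2$. Then all the rounds in $[te^{-\eta},t]$ are scheduled, so $i$ is at least the number of large rounds in this interval. With $n=\lceil\sqrt t\rceil$, one of two events occurs:
\begin{itemize}
\item the interval contains fewer than $n$ large rounds;
\item $s_n\le\log t$, and hence $U_n\le2\Gamma(U_n)\le2\Phi(\log t)=o(n)$.
\end{itemize}
Both have probability at most $Be^{-\beta\sqrt t}$, the first by \eqref{eq:mq} and Chernoff's inequality, the second by Lemma \ref{lem:density}(a). Since $m_t/q_t$ grows at most polynomially, the late $t_i$ contribute $O(1)$ to \eqref{eq:sched}.

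If $t_i$ is not late, then $\psi(\log t_i)\le e^{B_0\eta}\psi(s_i)$. Those with $\Gamma(U_i)\le u_0$ lie in a bounded set of rounds and contribute $O(1)$. For the others, use \eqref{eq:mq} and apply Lemma \ref{lem:density}(b) to
\[
g(u)=\psi(\Phi^{-1}(u))\I\{u_0<u\le\Phi(\log T)\},
\]
whose integral is at most $G(T)$. This bounds \eqref{eq:sched} by $(1+\eta)^2e^{B_0\eta}(\kappa/h)G(T)+O(1)$. Since $\eta$ is arbitrary, it remains to show that extra pulls bring $o(G(T))$ clients in expectation.

\emph{Step 2: the schedule stays ahead.} We have $t_i\ge\max(i,3)$ and $1\le s_i\le\log t_i$. As $\Gamma$ is $1$-Lipschitz, the definition of $y_i$ gives
\[
\Phi(s_{i+1})-\Phi(s_i)\le U_{i+1}-U_i\le\Phi(s_i+x_iC_{t_i})-\Phi(s_i),
\]
that is, $s_{i+1}\le s_i+x_iC_{t_i}$. Since $y_i\le i$, we also have $s_k\le\Phi^{-1}(k^2)$.

Let $t\in(t_i,t_{i+1})$ be an unscheduled round, and let $n=N(t-1)$. Then $\log t<s_{i+1}$ and $i\le\sum_{k=1}^iC_{t_k}\le n$. Hence, for every $j\ge1$,
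\begin{equation}\label{eq:cover}
\log t\le\Phi^{-1}(j^2)+n\max_{j\le k\le n}x_k,
\end{equation}
where an empty maximum is $0$.

\emph{Step 3: extra pulls in case (F).} The $x_k$ are deterministic and tend to $0$ (see Appendix \ref{app:density}). By \eqref{eq:cover}, for each $A>0$, every unscheduled round $t$ beyond a deterministic time has $N(t-1)\ge A\log t$. If $A\ge8/\K$ and $t$ is large, an extra pull in round $t$ thus requires $Z_n<n\K/2$ for some $n\ge A\log t$. By Lemma \ref{lem:Z}(a) this has probability at most $Bt^{-A\beta}$, with $\beta$ independent of $A$. For large $A$, the series $\sum_tm_tt^{-A\beta}$ converges. So extra pulls bring $O(1)$ clients in expectation.

\emph{Step 4: extra pulls in case (M).} By Lemma \ref{lem:Z}(a), almost surely there is $j$ such that $x_k\le\K-k^{-1/4}/2$ for all $k\ge j$. Also $N(t)\to\infty$. By \eqref{eq:cover}, in every unscheduled round $t$ that is large enough in value,
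\[
f(t-1)\le n\K-\tfrac12n^{3/4}+O(\log n)<Z_n,\qquad n=N(t-1).
\]
So there are almost surely finitely many extra pulls, and
\[
\Upsilon_T=\frac1{\log T}\sum_{t\le T}\I\{\text{extra pull in round }t\}\min(C_t,\log T)\longrightarrow0\quad\text{almost surely}.
\]
Extra pulls obey the \textsc{kl-UCB-4P} rule. As in Appendix \ref{app:index}, the number $J$ of $1$-premature extra pulls is integrable, and the argument for \eqref{eq:path} gives $\Upsilon_T\le2/\K+1+J$. Hence $\E[\Upsilon_T]\to0$. By \eqref{eq:trunc}, extra pulls bring $o(\log T)$ clients in expectation. This completes the proof.

\subsection{Proof of Lemma \ref{lem:density}}\label{app:density}

\emph{Independence.} Define the rank $\xi_t$ for every large round, pulled or not, and let it be an independent uniform variable for the other rounds. Let $\mathcal H$ be the $\sigma$-field generated by the rewards, by $\Gamma$ and by the set of large rounds. The $\xi_t$ are i.i.d.\ uniform and independent of $\mathcal H$. The $t_i$ increase strictly, and $\{t_i=t\}$ is determined by $\mathcal H$ and $(\xi_r)_{r<t}$. So the $\xi_{t_i}$ are also i.i.d.\ uniform and independent of $\mathcal H$.

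Each $x_i$ is a function of $X_1,\dots,X_i$. Hence $(U_i)$ is independent of $\Gamma$, and the increments $Y_i=y_i(x_i,\xi_{t_i})$ are independent given the rewards.

\emph{Mean increments.} Fix $\delta>0$. We claim that there are a constant $M$ and events $\mathcal E_i$, determined by the rewards, such that
\begin{equation}\label{eq:drift}
\PP(\mathcal E_i^c)\le Be^{-\beta i},\qquad\int_0^1\min\{M,y_i(x_i,\xi)\}\,d\xi\ge\frac h{1+\delta}\quad\text{on }\mathcal E_i .
\end{equation}

In case (M), the infimum over $s$ in the definition of $y_i$ is attained at $s=\log t$. Moreover $Q_t(\xi)/\log t\to Q(\xi)$ for almost every $\xi$. So $y_i(x,\xi)\uparrow\log(1+xQ(\xi))$ almost everywhere. By monotone convergence, there are $x<\K$, $M$ and $i_0$ with $\int_0^1\min\{M,y_{i_0}(x,\xi)\}\,d\xi\ge h/(1+\delta)$. Take $\mathcal E_i=\{x_i\ge x\}$ for $i\ge i_0$ and $\mathcal E_i=\emptyset$ otherwise, and apply Lemma \ref{lem:Z}(a).

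In case (F), fix $x>0$ and $\xi\in(0,1)$. By Definition \ref{def:regimes}, there is $b>0$ such that $xQ_t(\xi)\ge b\psi(\log t)$ for large $t$. For $1\le s\le\log t$,
\[
\Phi(s+xQ_t(\xi))-\Phi(s)\ge\Phi(b\psi(\log t))-\Phi(\log t),
\]
and the right side tends to $1$ by the first two properties of a clock. So $\lim_iy_i(x,\xi)\ge1$. It follows that $k_i\to\infty$, that is, $x_i\to0$. By the definition of $k_i$, \eqref{eq:drift} holds with $M=1$, the event $\mathcal E_i$ being certain for large $i$ and empty otherwise.

\emph{Proof of (a).} With probability at least $1-Be^{-\beta n}$, all the $\mathcal E_i$ with $n/2\le i<n$ occur. Condition on the rewards and apply Hoeffding's inequality to $\sum_{n/2\le i<n}\min(M,Y_i)$, which is at most $U_n$.

\emph{Proof of (b).} For any bounded interval $S$, we have $\sum_i\I\{U_i\in S\}\min(M,Y_i)\le|S|+M$. Given the rewards, $Y_i$ is independent of $U_i$. Taking expectations and using \eqref{eq:drift},
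\begin{equation}\label{eq:wald}
\E\#\{i:U_i\in S\}\le\frac{1+\delta}h(|S|+M)+\sum_i\PP(\mathcal E_i^c)\le\frac{1+\delta}h|S|+B,
\end{equation}
where $B$ does not depend on $S$.

Fix $j\ge2$, and put $u_0=2^{j+1}$ and $\ell=2^j/j$. Let $\Gamma_j$ be the time change obtained by replacing $V_j$ with $0$. Since $\Gamma(u)\le u$, only indices with $U_i>u_0$ contribute to the sum in (b). For these, $\Gamma(U_i)=\Gamma_j(U_i)-\ell V_j$. Integrating over $V_j$ gives
\[
\E\sum_ig(\Gamma(U_i))=\frac1\ell\int_0^\infty g(u)\,\E\#\{i:U_i>u_0,\ \Gamma_j(U_i)\in[u,u+\ell]\}\,du .
\]
Beyond $u_0$ the slope of $\Gamma_j$ is at least $1-1/j$. So $\{v>u_0:\Gamma_j(v)\in[u,u+\ell]\}$ is an interval of length at most $\ell/(1-1/j)$, and it is independent of $(U_i)$. By \eqref{eq:wald},
\[
\E\sum_ig(\Gamma(U_i))\le\Big(\frac{1+\delta}{h(1-1/j)}+\frac{Bj}{2^j}\Big)\int_0^\infty g(u)\,du .
\]
Choosing $\delta<\eta$ and then $j$ large proves (b).

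\end{document}
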